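\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A Universal Ceiling on the Leapfrog Step Size\\ for Hamiltonian Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tuning Hamiltonian Monte Carlo to a prescribed acceptance probability yields a step size that
depends on the target. We determine how large that step size can be on the most favorable
target. For every log-concave target in $d$ dimensions, and every target on which the leapfrog
step is linearly stable, an acceptance probability bounded above one half, averaged over the
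number of steps, forces a step size of $\mathcal{O}(d^{-1/6})$ standard deviations. The same
argument shows that the Metropolis-adjusted Langevin algorithm needs order $d^{1/3}$ iterations on
every log-concave target, whatever its step size. The exponent $1/6$ and the threshold one half are
both sharp. In particular there is an explicit, strongly log-concave target on which standard
Hamiltonian Monte Carlo mixes from a warm start in $\mathcal{O}(d^{1/6})$ gradient evaluations,
below the $d^{1/4}$ familiar from Gaussian targets.
\end{abstract}

The cost of Hamiltonian Monte Carlo \citep{Duane,Neal} is governed by the step size of its
numerical integrator. \citet{BBG} give a rule for choosing it that makes no reference to the
target: adjust the step size until the average acceptance probability lies between about $0.6$ and
$0.9$. In their analysis the target enters through one undetermined constant, which cancels from
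the rule but fixes the resulting step size. They also observe that an inexact integrator must
reject with positive probability. This invites a quantitative question. If we may choose the
target, how large a step size can the rule return?

For product and Gaussian targets the step size is well understood. On a product of $d$ identical
factors it scales as $d^{-1/4}$ for a fixed integration time \citep{Gupta,Beskos} and as $d^{-1/6}$
for a single step \citep{RR}; see \citet{Calvo} and \citet{Dobson} for extensions. Mixing bounds of
order $d^{1/4}$, up to logarithms, are known for Gaussian targets \citep{Apers} and under
conditions on third derivatives \citep{Chen}. The lower bounds of \citet{Chewi}, \citet{Lee},
\citet{Wu} and \citet{BouRabee} each exhibit a difficult target. None of these results excludes an
easy target, with dependent coordinates, on which the step size is independent of the dimension. To
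our knowledge the bounds below are the first of this kind that apply to each individual
log-concave target.

We first express acceptance probabilities as overlaps between the canonical distribution and its
images under the integrator. We then constrain these overlaps with a discrete virial identity,
deduce the ceiling on the step size, and construct targets that attain it. Finally we show how the
ceiling fails when either of its two hypotheses is removed.

\section{Measuring the Acceptance of a Leapfrog Trajectory}

Throughout, the target is $\varpi \propto e^{-V}$ on $\mathbb{R}^d$, with $V \in C^2$ and a finite
second moment. The Hamiltonian is $H(q,p) = V(q) + \frac12 |p|^2$, and the canonical distribution
$\varpi_H$ has density $f \propto e^{-H}$. Any other constant mass matrix reduces to this one by a
linear change of variables. Unless marked otherwise, expectations and the $L^2$ norm $\|\cdot\|$ refer to
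$\varpi_H$. The letter $C$ denotes absolute constants.

One \emph{leapfrog} step of size $\epsilon$ is the map $\psi : (q,p) \mapsto (q_1,p_1)$, where
\[
v = p - \tfrac{\epsilon}{2} \nabla V(q), \qquad q_1 = q + \epsilon v, \qquad
p_1 = v - \tfrac{\epsilon}{2} \nabla V(q_1).
\]
It preserves volume, and $R \circ \psi$ is an involution, where $R(q,p) = (q,-p)$. We write
$z_n = (q_n,p_n) = \psi^n(q,p)$. We call the step \emph{stable} if
\[
\epsilon^2 \, \nabla^2 V(q) \preceq 4 I \quad \text{for all } q.
\]
This is the usual linear stability limit. It does not require convexity.

A transition draws $p \sim \mathcal{N}(0,I)$, takes $n$ steps, and accepts $q_n$ with probability
$\min(1, e^{\Delta_n})$, where $\Delta_n = H - H \circ \psi^n$ is the Hamiltonian error. The case
$n = 1$ is the Metropolis-adjusted Langevin algorithm (MALA). Define
\[
a_n = \E \big[ \min(1, e^{\Delta_n}) \big], \qquad
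\bar{a}_N = \frac1N \sum_{n=1}^N a_n, \qquad
b_N = \E \Big[ \min_{0 \le n \le N} e^{\Delta_n} \Big].
\]
Thus $\bar{a}_N$ is the average acceptance probability when $n$ is drawn uniformly from
$\{1,\dots,N\}$. The \emph{sustained acceptance probability} $b_N \le \bar{a}_N$ measures how often
the energy stays controlled along the whole trajectory. Note that $b_1 = a_1$.

Let $\nu_N$ be the measure with density $\min_{0 \le n \le N} f \circ \psi^n$. Its mass is $b_N$.

\begin{lemma} \label{lem:overlap}
(a) The image of $\nu_N$ under $\psi^n$ is at most $\varpi_H$ for $0 \le n \le N$, and at most
$\nu_1$ for $0 \le n < N$. The measure $\nu_1$ is invariant under $R \circ \psi$, which exchanges
$q$ and $q_1$.

(b) For all $n$ and $N$, $\; a_n + a_{n+1} \le 1 + a_1$ and $2 \bar{a}_N \le 1 + a_1$.
\end{lemma}

\begin{proof}
The image in (a) has density $\min_{-n \le i \le N-n} f \circ \psi^i$, and $\nu_1$ has density
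$\min(f, f \circ R \circ \psi)$. For (b), note that $1 - a_n = \frac12 \int |f - f \circ \psi^n|$.
Volume preservation gives $1 - a_1 = \frac12 \int |f \circ \psi^n - f \circ \psi^{n+1}|$, so the
first claim is the triangle inequality. For the second, group consecutive terms in pairs. If $N$ is
odd, leave $a_1 \le (1+a_1)/2$ unpaired.
\end{proof}

\section{Constraining the Acceptance with the Virial}

The bounds in this section use neither a modified Hamiltonian nor a Gaussian approximation of the
Hamiltonian error. Their proofs are in Appendix~\ref{apx}, and their consequences for tuning are in
Section~\ref{sec:ceiling}.

\subsection{The Virial}

Translate the target to have mean zero and fix any subspace of dimension $m \ge 1$. Let $x$, $u$ and
$g$ be the orthogonal projections of $q$, $p$ and $\nabla V(q)$ onto it. The main case is $m = d$.
Put
\[
\sigma^2 = \frac{\E |x|^2}{m}, \qquad S = x \cdot g - m, \qquad K = \frac{\E [S^2]}{m}.
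\]
Here $x \cdot g$ is the \emph{virial}. We call $K \in [0,\infty]$ the \emph{stiffness}, because it
measures how strongly the target resists a dilation. The standard Gaussian has $K = 2$.

\begin{lemma} \label{lem:stiff}
If $K < \infty$ then $\E[S] = 0$. If $\nabla^2 V \preceq \kappa I$ everywhere, with $\kappa > 0$, then
$K \le 1 + \kappa \sigma^2$ and $\kappa \sigma^2 \ge 1$.
\end{lemma}

Let $\xi$ be the component of $u$ along $g$, or along a fixed unit vector if $g = 0$. It is standard
normal and independent of $q$. Since $x_1 = x + \epsilon u - \frac{\epsilon^2}{2} g$,
\begin{equation} \label{eq:drift}
|x_1|^2 - |x|^2 = \frac{\epsilon^4}{4} |g|^2 - \epsilon^3 |g| \, \xi
+ \epsilon^2 \big( |u|^2 - m - S \big) + 2 \epsilon \, x \cdot u .
\end{equation}

This identity suggests the exponent. The last three terms are centered. The first is positive, and
because $|x| |g| \ge x \cdot g \approx m$ it is at least of order $\epsilon^4 m / \sigma^2$. So
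leapfrog pushes the target outwards. By Lemma~\ref{lem:overlap}, however, accepted steps move inwards
as often as outwards. The push must therefore be hidden by the fluctuations, and the last term has size
$\epsilon \sigma \sqrt{m}$. The two sizes match at $\epsilon = \sigma m^{-1/6}$. What has to be
proved is that fluctuations of $S$ cannot hide a larger push.

The underlying discrepancy of order $\epsilon^2$ between kinetic and configurational temperatures is
familiar in molecular dynamics \citep{Eastwood,Toxvaerd}. Counting only half of the accepted moves
and doubling is also a standard device; see \citet{Sherlock} and \citet{Neal}.

\subsection{Constraining a Single Step}

Our main estimate bounds the expected squared jump of one Metropolized step,
\[
J = \E \big[ \min(1, e^{\Delta_1}) \, |x_1 - x|^2 \big] = \int |x_1 - x|^2 \dd \nu_1 .
\]

\begin{theorem} \label{thm:speed}
If the target is log-concave, or if the step is stable, then
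\[
J \le C \sigma^2 m^{2/3}.
\]
\end{theorem}

In the log-concave case the step size is arbitrary and no bound on any derivative of $V$ is assumed.
For comparison, two independent draws have mean squared distance $2 \sigma^2 m$.

For targets that are not too stiff the same idea gives an exact constant. Among such targets none
accepts a single step more often, asymptotically, than the Gaussian.

\begin{proposition} \label{prop:gauss}
Consider a sequence of targets with $m \to \infty$, $K = o(m^{1/3})$, and $|x|^2/(m\sigma^2) \to 1$
in probability. If $\epsilon = \ell \sigma m^{-1/6}$ with $\ell > 0$ fixed, then
\[
\limsup a_1 \le 2 \, \Phi(-\ell^3/8),
\]
where $\Phi$ is the standard normal distribution function.
\end{proposition}

The right side is the limit found by \citet{RR} for the standard Gaussian.

\subsection{Constraining a Whole Trajectory}

Over many steps the outward push accumulates. The next bound shows that only stiffness can absorb it.
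It assumes neither convexity nor stability.

\begin{theorem} \label{thm:traj}
For every target, every $\epsilon \le 2\sigma$ and every $N \ge 1$, with $\tau = N\epsilon$,
\[
\left( \frac{b_N \, \epsilon}{\sigma} \right)^{2}
\le \frac{2 \sqrt{K+6} + 4 \sigma / \tau}{\sqrt{m}} + \frac{4}{m}.
\]
\end{theorem}

\section{The Step Size Ceiling} \label{sec:ceiling}

\subsection{Bounding the Step Size and the Cost}

\begin{corollary} \label{cor:ceiling}
Suppose that the target is log-concave or the step is stable. If $\bar{a}_N > 1/2$ for some $N$, then
\[
\epsilon \le C \, (2 \bar{a}_N - 1)^{-3/2} \, \sigma \, m^{-1/6}.
\]
For a stable step we have explicitly $\epsilon \le 3 \, (2\bar{a}_N - 1)^{-2/3} \, \sigma \, m^{-1/6}$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:overlap}, $a_1 \ge 2 \bar{a}_N - 1$. Given $q$, the vector $(x_1 - x)/\epsilon$ has a
density bounded by $(2\pi)^{-m/2}$. A ball of radius $t\sqrt{m}$ has volume at most
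$(2\pi e t^2)^{m/2}$. With $t = a_1/(2\sqrt{e})$, the event $|x_1 - x| \le t \epsilon \sqrt{m}$
therefore has $\nu_1$-measure at most $a_1/2$. Hence $J \ge a_1^3 \epsilon^2 m/(8e)$, and
Theorem~\ref{thm:speed} gives the first bound.

For a stable step, Lemma~\ref{lem:stiff} gives $\epsilon \le 2\sigma$ and
$K \le 1 + 4\sigma^2/\epsilon^2$. Theorem~\ref{thm:traj} with $N = 1$ then yields
\[
a_1^2 \, (\epsilon/\sigma)^3 \sqrt{m} \le 2 \sqrt{7 \epsilon^2/\sigma^2 + 4} + 4 + 4\epsilon/\sigma
\le 2\sqrt{32} + 12 < 27. \qedhere
\]
\end{proof}

So any tuning with $\bar{a}_N \ge 0.6$ spends at least of order $(\tau/\sigma) \, d^{1/6}$ gradient
evaluations on a trajectory of duration $\tau$. The freedom in the subspace handles anisotropy. If
$\sigma_1 \le \dots \le \sigma_d$ are the principal standard deviations of the target, then such a
tuning has $\epsilon \le C \min_m \sigma_m m^{-1/6}$.

When the curvature is moderate, the classical exponent $1/4$ is necessary for sustained acceptance,
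with no independence assumption.

\begin{corollary} \label{cor:curv}
If $\nabla^2 V \preceq \kappa I$ everywhere, $\epsilon \le 2\sigma$ and $N \epsilon \ge \kappa^{-1/2}$, then
\[
b_N \, \epsilon \le 4 \sigma \left( \frac{\kappa \sigma^2}{m} \right)^{1/4}.
\]
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:stiff}, the right side of Theorem~\ref{thm:traj} is at most
$(2\sqrt{8} + 8) \sqrt{\kappa \sigma^2 / m}$.
\end{proof}

Theorem~\ref{thm:speed} also bounds the mixing time, at any acceptance probability, if trajectories
with large energy excursions are discarded. Say that a trajectory of $n$ steps \emph{diverges at level}
$\Gamma \ge 0$ if
\[
\max_{0 \le i \le n} H(z_i) > \max \big( H(z_0), H(z_n) \big) + \Gamma .
\]
This event is symmetric under reversal of the trajectory, so rejecting it keeps the chain reversible
with respect to $\varpi$. A single step never diverges.

\begin{corollary} \label{cor:mix}
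Suppose that the target is log-concave or the step is stable. Draw the number of steps from any fixed
distribution on $\{1,\dots,N\}$, and reject trajectories that diverge at level $\Gamma$. Then some
coordinate has stationary autocorrelation at least
\[
1 - C e^{\Gamma} j N^2 d^{-1/3}
\]
at every lag $j$. If the target is log-concave, there is also an initial distribution $\rho \le 2\varpi$
from which the total variation distance to $\varpi$ after $j$ transitions exceeds $1/4$ unless
$C e^{\Gamma} j N^2 \ge d^{1/3}$.
\end{corollary}

\begin{proof}
Take $m = d$. The measure of accepted $n$-step proposals is at most $e^\Gamma \nu_n$. By the
Cauchy--Schwarz inequality and Lemma~\ref{lem:overlap}, $\int |q_n - q|^2 \dd\nu_n \le n^2 J$. By
Theorem~\ref{thm:speed}, some coordinate $X$, scaled to unit variance, therefore has expected squared
jump at most $C e^\Gamma N^2 d^{-1/3}$ in one transition. Since $1 - \lambda^j \le j(1-\lambda)$ on
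$[-1,1]$, reversibility and the spectral theorem give, for the stationary chain,
\[
\E \big( X^{(j)} - X^{(0)} \big)^2 \le \theta := C e^\Gamma j N^2 d^{-1/3}.
\]
This is the first claim.

Marginals of log-concave densities are log-concave, and a log-concave density on the line with unit
variance is bounded by one \citep{LV}. The probability that $X^{(0)}$ is above the median and $X^{(j)}$ is not
is thus at most $\theta^{1/3} + \theta/\theta^{2/3}$. Let $\rho$ be $\varpi$ conditioned on $X$ lying above its
median. Then the distance after $j$ transitions is at least $1/2 - 4\theta^{1/3}$.
\end{proof}

With $N = 1$ and $\Gamma = 0$ this says that MALA needs of order $d^{1/3}$ iterations on every log-concave
target, for every step size and every constant preconditioner. For general $N$ and fixed $\Gamma$, the
gradient budget $jN \ge (jN^2)^{1/2}$ must be at least of order $d^{1/6}$.

\subsection{Attaining the Ceiling}

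Theorem~\ref{thm:traj} indicates where to look for an easy target. It should be stiff against
dilations, but not so stiff that the step becomes unstable. We therefore compress the standard Gaussian
onto a thinner shell,
\[
V_\kappa(q) = \frac{|q|^2}{2} + \frac{d}{4\kappa} \log \cosh \left( \kappa \Big( \frac{|q|^2}{d} - 1 \Big) \right).
\]

\begin{theorem} \label{thm:shell}
Fix $0 < \ell \le 1$. Let $\kappa = \kappa_d$ satisfy $1 \le \kappa \le d^{1/3}$, and take
\[
V = V_\kappa, \qquad \epsilon = \ell \, (\kappa/d)^{1/4}, \qquad N = \lceil \pi/\epsilon \rceil .
\]
\begin{enumerate}
\item[(a)] We have $\frac12 I \preceq \nabla^2 V \preceq (\kappa + 2) I$, the step is stable, and the
covariance is $\sigma^2 I$ with $\sigma \to 1$ as $d \to \infty$.
\item[(b)] $\liminf_{d\to\infty} \bar{a}_N \ge \liminf_{d \to \infty} b_N \ge \exp(-1.1 \, \ell^2)$.
\item[(c)] Draw the number of steps uniformly from $\{1,\dots,N\}$. For every $M \ge 1$ and $\delta > 0$
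there is a $j$, depending only on $\ell$, $M$ and $\delta$, such that for all large $d$ and every initial
distribution $\rho \le M \varpi$, the chain is within total variation distance $\delta$ of $\varpi$ after
$j$ transitions. This remains true if we reject divergences at a large enough level $\Gamma$, again depending
only on $\ell$, $M$ and $\delta$.
\end{enumerate}
\end{theorem}

At $\kappa = d^{1/3}$ the step size is $\ell d^{-1/6}$, and mixing takes $\mathcal{O}(d^{1/6})$ gradient
evaluations. The choice $\ell = 0.3$ gives acceptance above $0.9$ for large $d$. Hence the exponent $1/6$ in
Corollaries~\ref{cor:ceiling} and~\ref{cor:mix} is sharp. The other values of $\kappa$ show that
Corollary~\ref{cor:curv} is sharp throughout $1 \le \kappa \le d^{1/3}$. Along this family a larger
condition number permits a larger step.

\section{Limitations of the Step Size Ceiling}

Corollary~\ref{cor:ceiling} requires an acceptance probability above one half and some regularity of the
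target. Neither can be dropped. At acceptance one half the ceiling disappears, even for well-conditioned
targets.

\begin{proposition} \label{prop:half}
There are smooth targets with $I \preceq \nabla^2 V \preceq 4I$ and $\sigma \to 1$ such that, at
$\epsilon = 1$, we have $a_n \to 1$ for each even $n$ and $a_n \to 0$ for each odd $n$ as $d \to \infty$.
With probability tending to one, $q_2 = -\frac35 q + \frac45 p$.
\end{proposition}

\begin{proof}
Let $V(0) = 0$ and $\nabla V(q) = c(|q|^2/d) \, q$, where $c$ is smooth, $0 \le c' \le 1$, $c = 1$ on
$[0,1.01]$, and $c = 6/5$ on $[1.24,\infty)$. The Hessian has eigenvalues $c(t)$ and $c(t) + 2tc'(t)$ at
$t = |q|^2/d$, and both lie in $[1,4]$. Also $V \ge |q|^2/2$, with equality for $|q|^2 \le 1.01 d$. So
$\varpi$ is at most $1 + o(1)$ times the standard Gaussian, $\sigma \to 1$, and the Gram matrix of $(q,p)$
divided by $d$ tends to the identity in probability.

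With probability tending to one, then, $q_1 = q/2 + p$ and $|q_1|^2/d > 1.24$. The second step gives
\[
q_2 = -\tfrac35 q + \tfrac45 p, \qquad p_2 = -\tfrac45 q - \tfrac35 p .
\]
This is a rotation, so $\Delta_2 = 0$ and the calculation can be repeated. Thus $a_n \to 1$ for even $n$. The
proof of Corollary~\ref{cor:ceiling} gives $a_1 \to 0$, and Lemma~\ref{lem:overlap}(b) extends this to all odd $n$.
\end{proof}

On these targets the choice $N = 2$ has $\bar{a}_N \to 1/2$ and makes global moves at bounded cost. Every tuning
with $\bar{a}_N \ge 0.6$ costs at least of order $d^{1/6}$ times more per unit of integration time. The
example also shows that high acceptance at a single fixed $n \ge 2$ implies no ceiling, and that
Corollary~\ref{cor:mix} needs its rule on divergences.

Without convexity or stability, the force can be changed while the density barely moves. The next example is a
simple case of a theorem of \citet{Alberti}, combined with the retuned force of \citet{Gupta}.

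\begin{proposition}
For every $d$ and $\delta > 0$ there is a smooth $V$ with $\sup_q \big| V(q) - |q|^2/2 \big| \le \delta$ such that,
at $\epsilon = 1$, we have $b_N \ge 1 - \delta$ for all $N$.
\end{proposition}

\begin{proof}
Let $w$ be smooth and $1$-periodic, with $w' = 1$ outside an interval of length $\theta$ in each period. Put
$V = |q|^2/2 + t \, w(|q|^2/(2t))$. Then $\nabla V = 2q$ outside a rotation-invariant set whose Gaussian measure
tends to $\theta$ as $t \to 0$. If $q$ and $p$ both avoid this set, then $\psi(q,p) = (p,-q)$, and the same holds
at every later step. On that event $|\Delta_n| \le 2t \sup|w|$ for all $n$. Take $\theta$ small and then $t$ small.
\end{proof}

\section{Conclusions and Future Work}

Among log-concave or stably integrated targets, the largest leapfrog step size compatible with the acceptance
window of \citet{BBG} and a uniformly drawn number of steps is of exact order $\sigma d^{-1/6}$. A thin spherical
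shell attains it.

Two questions remain. Corollary~\ref{cor:curv} concerns the sustained acceptance probability, and we do not know
whether the exponent $1/4$ already follows from $\bar{a}_N \ge 0.6$ when the Hessian is bounded. Our arguments also
use the form of the leapfrog step and the Gaussian momentum, so the best-case exponents for other integrators and
kinetic energies are not determined here.

\appendix
\section{Proofs} \label{apx}

We write $q = (x,y)$, where $y$ is the component orthogonal to the chosen subspace.

\subsection{The Virial}

\begin{proof}[Proof of Lemma~\ref{lem:stiff}]
Integration by parts gives $\E[FS] = \E[x \cdot \nabla_x F]$ for every compactly supported $F \in C^1(\mathbb{R}^d)$.
Let $\chi(q) = \chi_0(q/L)$, where $0 \le \chi_0 \le 1$ is smooth, compactly supported and equal to one near the
origin. As $L \to \infty$, both $\nabla_x \chi$ and $x \cdot \nabla_x \chi$ tend to zero boundedly. Hence
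$\E[\chi^2 S] \to 0$, which proves the first claim.

Now suppose $\nabla^2 V \preceq \kappa I$. Taking $F = \chi^2 S$,
\[
\|\chi S\|^2 = \E \big[ \chi^2 ( m + S + x^{\top} \nabla_x^2 V x ) \big] + 2 \, \E[ \chi S \; x \cdot \nabla_x \chi ]
\le m + \kappa m \sigma^2 + o(1) + o(1) \|\chi S\| .
\]
Fatou's lemma gives $K \le 1 + \kappa\sigma^2$. In the same way,
$\|\chi g\|^2 = \E[\operatorname{div}_x(\chi^2 g)] \le \kappa m + o(1)\|\chi g\|$, so $\|g\|^2 \le \kappa m$.
Finally $m = \E[x \cdot g] \le \|x\| \|g\| \le m \sigma \sqrt{\kappa}$.
\end{proof}

\subsection{Constraining a Single Step}

A log-concave target can be arbitrarily stiff, for instance when it approximates the uniform distribution on a ball.
The next lemma shows that accepted steps rarely involve the steep part of such a target.

\begin{lemma} \label{lem:steep}
Let $V$ be convex and $\epsilon = 1$. For all $r \ge \sqrt{m}$ and $L \ge 1$,
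\[
\nu_1 \big( |x| \le r, \; S > Lr \big) \le \frac{1 + 2 \log L}{L}.
\]
\end{lemma}

\begin{proof}
Put $s = Lr$, $t = (\log L)/s$, $\mathcal{S} = \{q : S(q) > s\}$ and $D(x,y) = (e^t x, y)$. For
$q \in \mathcal{S}$, convexity gives $V(Dq) \ge V(q) + (e^t - 1) \, x \cdot g \ge V(q) + t(m+s)$. The Jacobian of
$D$ is $e^{mt}$, so
\[
\nu_1(q \in D\mathcal{S}) \le \varpi(D\mathcal{S}) \le e^{-ts} = 1/L .
\]

It remains to treat $\mathcal{A} = (\mathcal{S} \setminus D\mathcal{S}) \cap \{|x| \le r\}$. On a ray
$\lambda \mapsto (\lambda \theta, y)$ with $|\theta| = 1$, the virial is $\lambda \, \partial_\lambda V$. It vanishes
at $\lambda = 0$ and, by convexity, increases once it is positive. So $\mathcal{S}$ meets the ray in a half-line
$(\lambda_0, \infty)$ with $\lambda_0 > 0$, or not at all. Hence $\mathcal{A}$ meets the ray inside
$(\lambda_0, e^t \lambda_0] \cap (0,r]$.

By Lemma~\ref{lem:overlap}, $\nu_1(q \in \mathcal{A}) = \nu_1(q_1 \in \mathcal{A}) \le \varpi_H(q_1 \in \mathcal{A})$.
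Under $\varpi_H$, given $q$ and $y_1$, the vector $x_1$ is Gaussian with identity covariance. Given also its direction,
its length has a density $\varphi(\lambda) \propto \lambda^{m-1} e^{-(\lambda - \mu)^2/2}$ on $(0,\infty)$, for some real
$\mu$. For $\lambda \le r$ and $0 \le w \le \lambda/(2r)$,
\[
\frac{\varphi(\lambda+w) \, \varphi(\lambda-w)}{\varphi(\lambda)^2}
= \Big( 1 - \frac{w^2}{\lambda^2} \Big)^{m-1} e^{-w^2} \ge \Big( \frac34 \Big)^2 .
\]
Thus $\varphi(\lambda+w) + \varphi(\lambda-w) \ge \frac32 \varphi(\lambda)$. Integrating over $w$ gives
$\varphi(\lambda) \le 2r/\lambda$. The conditional probability that $q_1 \in \mathcal{A}$ is therefore at most
$2rt = 2 (\log L)/L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:speed}]
Replacing $q$ by $q/\epsilon$ preserves the hypotheses and the ratio $J/\sigma^2$, so we take $\epsilon = 1$. Let
$\mathcal{I} = \{ |x_1| \le |x| \}$. By Lemma~\ref{lem:overlap},
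\[
J \le 2 \int_{\mathcal{I}} |x_1 - x|^2 \dd\nu_1 .
\]

\emph{Inward steps.} Write $S = S_+ - S_-$ for the positive and negative parts, and put
\[
W_0 = (m - |u|^2)_+ + 2 |x \cdot u| + 2\xi^2, \qquad W = S_+ + W_0 .
\]
Since $|g|\xi \le |g|^2/8 + 2\xi^2$, identity \eqref{eq:drift} shows that $|g|^2/8 + S_- \le W$ on $\mathcal{I}$.
Consequently, on $\mathcal{I}$,
\begin{equation} \label{eq:m}
m = x \cdot g - S \le |x| \sqrt{8W} + W .
\end{equation}
On $\mathcal{I}$ we also have $|x_1 - x|^2 \le 4|x|^2$ and
\[
|x_1 - x|^2 \le -2 \, x \cdot (x_1 - x) = m + S - 2 \, x \cdot u \le m + W .
\]

If $W < m/2$, then \eqref{eq:m} gives $m^2 \le 32 |x|^2 W$, and so
\[
|x_1 - x|^2 \le \tfrac32 m \le \tfrac32 \, m^{-1/3} \big( 32 |x|^2 W \big)^{2/3}.
\]
If $W \ge m/2$, then
\[
|x_1 - x|^2 \le (3W)^{1/3} \big( 4|x|^2 \big)^{2/3} \le 96^{1/3} \, m^{-1/3} \big( |x|^2 W \big)^{2/3}.
\]
Combining the two cases,
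\begin{equation} \label{eq:J1}
J \le 32 \, m^{-1/3} \int |x|^{4/3} \, W^{2/3} \dd\nu_1 .
\end{equation}
In both cases we also have $m^2 \le 32 (|x|^2 + m) W$. With $|x_1 - x|^2 \le 4|x|^2$ this gives a second bound, which we
need only for very large steps:
\begin{equation} \label{eq:J2}
J \le C m^{-4/3} \int |x|^2 \, (|x|^2 + m)^{2/3} \, W^{2/3} \dd\nu_1 .
\end{equation}
Put $\varrho = \sqrt{m} \max(\sigma, 1)$. Then $\|W_0\| \le \sqrt{2m} + 2\sigma\sqrt{m} + 2\sqrt{3} \le 7\varrho$.

\emph{Stable steps.} Lemma~\ref{lem:stiff} with $\kappa = 4$ gives $\sigma \ge 1/2$ and $\|S\|^2 \le 5\varrho^2$. Hence
$\|W\| \le C \sigma \sqrt{m}$. By \eqref{eq:J1} and H\"older's inequality,
\[
J \le 32 \, m^{-1/3} \|x\|^{4/3} \|W\|^{2/3} \le C \sigma^2 m^{2/3}.
\]

\emph{Log-concave targets.} We use the standard consequence of the lemma of \citet{Borell} that, under a log-concave
distribution, the $L^k$ norm of a seminorm is at most $Ck$ times its $L^2$ norm for $k \ge 2$. We apply it to $|x|$.

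For $L \ge 1$, take $r = L^{1/8} \varrho$. Markov's inequality for $|x|^8$, and Lemma~\ref{lem:steep} with $L^{7/8}$ in place of $L$, give
\[
\nu_1(S > L\varrho) \le \varpi(|x| > r) + (1 + 2\log L) \, L^{-7/8} \le C L^{-4/5}.
\]
Since $4/5 > 3/4$, it follows that $\int W^{3/4} \dd\nu_1 \le C \varrho^{3/4}$. H\"older's inequality with exponents $9$ and
$9/8$ then shows, for every function $F \ge 0$ of the position, that
\[
\int F \, W^{2/3} \dd\nu_1 \le C \varrho^{2/3} \big( \E[F^9] \big)^{1/9}.
\]
If $\sigma \ge 1$, insert this in \eqref{eq:J1} to get $J \le C m^{-1/3} (m\sigma^2)^{1/3} (m\sigma^2)^{2/3}$. If
$\sigma < 1$, insert it in \eqref{eq:J2} to get $J \le C m^{-4/3} \, m^{1/3} (m\sigma^2) \, m^{2/3}$. Both bounds equal
$C\sigma^2 m^{2/3}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
Rescale so that $\sigma = 1$. By Lemma~\ref{lem:overlap}, $a_1 \le 2 \varpi_H(|x_1| \le |x|)$. By \eqref{eq:drift}, when $g \neq 0$,
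\[
\frac{|x_1|^2 - |x|^2}{2\epsilon\sqrt{m}}
= \frac{\ell^3}{8} \, \frac{|g|^2}{m} \Big( 1 - \frac{4\xi}{\epsilon |g|} \Big)
+ \frac{\epsilon \, (|u|^2 - m - S)}{2\sqrt{m}} + \frac{x \cdot u}{\sqrt{m}} .
\]
We have $|g| \ge (m+S)/|x| = (1 + o(1))\sqrt{m}$ in probability, so the first term is at least $\ell^3/8 - o(1)$ in
probability. The second has $L^2$ norm $\epsilon \sqrt{K+2}/2 \to 0$. The third converges in distribution to a standard normal.
\end{proof}

\subsection{Constraining a Whole Trajectory}

\begin{proof}[Proof of Theorem~\ref{thm:traj}]
We may assume $K < \infty$. Write $b = b_N$, and put
\[
w = x \cdot u, \qquad B = \big| u - \tfrac{\epsilon}{2} g \big|^2 - x \cdot g .
\]
The projected half-step momentum equals both $u_n - \frac{\epsilon}{2} g_n$ and $u_{n+1} + \frac{\epsilon}{2} g_{n+1}$, and it
also equals $(x_{n+1} - x_n)/\epsilon$. This gives the discrete virial identity
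\begin{equation} \label{eq:virial}
w(z_N) - w(z_0) = \frac{\epsilon}{2} \sum_{n=0}^{N-1} \big( B(z_n) + B(R z_{n+1}) \big).
\end{equation}

Let $\gamma = b\epsilon/(2\sigma^2)$. We have $|u - \frac{\epsilon}{2} g|^2 = |u|^2 - \xi^2 + (\frac{\epsilon}{2}|g| - \xi)^2$, and
\[
\big( \tfrac{\epsilon}{2}|g| - \xi \big)^2
\ge 2\gamma|x| \big( \tfrac{\epsilon}{2}|g| - \xi \big) - \gamma^2|x|^2
\ge \gamma\epsilon \, x \cdot g - 2\gamma|x|\xi - \gamma^2|x|^2 .
\]
Therefore $B \ge B' := F + \gamma\epsilon m - 1 - \gamma^2|x|^2$, where
\[
F = \big( |u|^2 - \xi^2 - m + 1 \big) - (1 - \gamma\epsilon) S - 2\gamma|x|\xi .
\]
The three terms of $F$ are centered and orthogonal. Since $\epsilon \le 2\sigma$, we have $|1 - \gamma\epsilon| \le 1$ and
$\gamma\sigma \le 1$. Hence $\|F\|^2 \le (K+6) m$.

Let $\nu \le \varpi_H$ have mass $b$. Its density relative to $\varpi_H$ differs from $1/2$ by at most $1/2$. So
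$|\int G \dd\nu| \le \frac12 \|G\|$ for every centered $G$, and
\[
\int B' \dd\nu \ge b\gamma\epsilon m - 1 - \gamma^2\sigma^2 m - \tfrac12 \|F\|
\ge \frac{b^2\epsilon^2 m}{4\sigma^2} - 1 - \frac12 \sqrt{(K+6)m}.
\]
By Lemma~\ref{lem:overlap} this applies to the images of $\nu_N$ under $\psi^n$ and $R \circ \psi^n$ for $0 \le n \le N$.
Now replace $B$ by $B'$ in \eqref{eq:virial} and integrate against $\nu_N$. Because $w$ is centered, the left side contributes
at most $\|w\| = \sigma\sqrt{m}$. Thus
\[
\sigma\sqrt{m} \ge \tau \left( \frac{b^2\epsilon^2 m}{4\sigma^2} - 1 - \frac12\sqrt{(K+6)m} \right),
\]
which rearranges to the claim.
\end{proof}

\subsection{Attaining the Ceiling}

Here $V = V_\kappa$, so $\nabla V = c \, q$ with $c = 1 + \frac12 \tanh t$ and $t = \kappa(|q|^2/d - 1)$. With $\epsilon$ and $N$ as
in Theorem~\ref{thm:shell}, put
\[
\eta = d^{-1/2}, \qquad \omega = \sqrt{\kappa + 4}, \qquad h = \omega\epsilon, \qquad
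\gamma = \sqrt{1 - h^2/4}, \qquad \beta = \frac{\epsilon^2}{4\eta\omega}.
\]
As $d \to \infty$ we have $\epsilon \to 0$, $\eta = \mathcal{O}(\epsilon^2)$, $\omega^3\eta = \mathcal{O}(1)$,
$h \le \ell + o(1)$ and $\beta \le \ell^2/4$. Define rotation-invariant coordinates $(U,P,Z)$ by
\[
|q|^2 = d \, (1 + 2\eta U/\omega), \qquad q \cdot p = P/\eta, \qquad
|q|^2|p|^2 - (q \cdot p)^2 = d^2 (1 + \eta Z).
\]
Each kick and each drift conserves the angular momentum $q \wedge p$, so $Z$ is constant along a trajectory. Put
$Y = U - Z/\omega$. The next lemma says that $(Y,P)$ moves like a harmonic oscillator centered at $Y = \beta$, whereas the energy
is centered at $Y = 0$. The offset $\beta$ is the outward push in \eqref{eq:drift}, and stiffness reduces it.

\begin{lemma} \label{lem:osc}
Define $\vartheta \in (0,\pi)$ by $\cos\vartheta = 1 - h^2/2$, and let $A^2 = (Y - \beta)^2 + P^2/\gamma^2$. Uniformly for
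$n \le N$ and for initial values $(U,P,Z)$ in a bounded set, as $d \to \infty$,
\begin{gather}
Y_n = \beta + (Y - \beta) \cos n\vartheta + \gamma^{-1} P \sin n\vartheta + \mathcal{O}(\epsilon),
\qquad |\partial U_n / \partial P| \le 2, \label{eq:osc} \\
|\Delta_n| \le \tfrac18 h^2 A^2 + 2\beta A + \mathcal{O}(\epsilon). \label{eq:energy}
\end{gather}
Moreover $q$ turns through the angle $n\epsilon + o(1)$ in the plane spanned by $q$ and $p$.
\end{lemma}

\begin{proof}
In the expansions of a single step, each $\mathcal{O}(\cdot)$ bounds a function together with its first derivatives in $(U,P)$.
The constants depend only on $\ell$ and the bounded set. Since $t = 2\kappa\eta U/\omega$ and $(\omega\eta)^3 = \mathcal{O}(\eta^2)$,
\[
c = 1 + \frac{\kappa\eta U}{\omega} + \mathcal{O}(\eta^2), \quad
\frac{c|q|^2}{d} = 1 + \frac{(\kappa+2)\eta U}{\omega} + \mathcal{O}(\eta^2), \quad
\frac{|p|^2}{d} = 1 + \eta \Big( Z - \frac{2U}{\omega} \Big) + \mathcal{O}(\eta^2).
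\]
The half-step momentum satisfies $|v|^2/d = |p|^2/d + \epsilon^2/4 + \mathcal{O}(\epsilon\eta)$, because
$\epsilon\omega = \mathcal{O}(1)$. Hence
\[
\eta \big( |v|^2 - c|q|^2 \big) = -\omega(Y - \beta) + \mathcal{O}(\epsilon).
\]
With $\bar{P} = \eta(q \cdot v + \frac{\epsilon}{2}|v|^2)$, the leapfrog step reads exactly
\[
\bar{P} = P + \tfrac{\epsilon}{2} \eta \big( |v|^2 - c|q|^2 \big), \qquad
Y_1 = Y + h\bar{P}, \qquad
P_1 = \bar{P} + \tfrac{\epsilon}{2} \eta \big( |v|^2 - c_1|q_1|^2 \big).
\]
In the last equation we use
\[
\eta \big( c_1|q_1|^2 - c|q|^2 \big) = (\omega - 2/\omega)(Y_1 - Y) + \mathcal{O}(\eta)
= \omega(Y_1 - Y) + \mathcal{O}(\epsilon).
\]
Thus $\bar{P} = P - \frac{h}{2}(Y - \beta) + \mathcal{O}(\epsilon^2)$ and
$P_1 = \bar{P} - \frac{h}{2}(Y_1 - \beta) + \mathcal{O}(\epsilon^2)$.

Without the error terms this is the leapfrog step of size $h$ for a unit oscillator, which rotates the vector
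$(Y - \beta, P/\gamma)$ through the angle $\vartheta$. Rotations do not amplify errors. By induction over $N = \mathcal{O}(1/\epsilon)$
steps, the orbit stays in a fixed bounded set and within $\mathcal{O}(\epsilon)$ of the rotated vector. In the same coordinates the
Jacobian has norm at most $(1 + \mathcal{O}(\epsilon^2))^N = 1 + \mathcal{O}(\epsilon)$. Since $\gamma \ge \sqrt{3}/2 - o(1)$, this
proves \eqref{eq:osc}.

At fixed $Z$,
\[
\frac{\partial H}{\partial U} = \frac{d \, \eta}{\omega|q|^2} \big( c|q|^2 - |p|^2 \big) = Y + \mathcal{O}(\eta), \qquad
\frac{\partial H}{\partial P} = \frac{d \, P}{|q|^2} = P + \mathcal{O}(\eta).
\]
So, up to a function of $Z$ and an error $\mathcal{O}(\eta)$, the energy is
\[
\tfrac12 (Y^2 + P^2) = \tfrac12 \gamma^2 A^2 + \tfrac18 h^2 (Y - \beta)^2 + \beta(Y - \beta) + \tfrac12\beta^2 .
\]
Along the orbit $A$ is constant up to $\mathcal{O}(\epsilon)$, and $|Y - \beta| \le A$. This proves \eqref{eq:energy}.

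Finally $q_n \wedge q_{n+1} = \epsilon \, q \wedge p$ and $|q_{n+1} - q_n| = \mathcal{O}(\epsilon\sqrt{d})$. So every step turns in
the same sense, through an acute angle whose sine is $\epsilon(1 + \mathcal{O}(\eta))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shell}]
(a) The Hessian has eigenvalues $c$ and $c + (\kappa + t)\operatorname{sech}^2 t$, where $\kappa + t \ge 0$. They lie in
$[\frac12, \kappa + 2]$, because $t \operatorname{sech}^2 t \le \frac12$. The step is stable since
$\epsilon^2(\kappa+2) \le 3\kappa^{3/2}\eta \le 3$.

The density of $s = |q|^2$ is proportional to $s^{d/2-1}e^{-V}$, which is log-concave in $s$ for $d \ge 2$. So $U$ has a log-concave
density. On bounded sets its logarithmic derivative is
\[
\frac{d \, \eta}{\omega s} (d - 2 - cs) = -\frac{\kappa+2}{\omega^2} \, U + \mathcal{O}(\eta),
\qquad \text{where} \quad \frac35 \le \frac{\kappa+2}{\omega^2} \le 1 .
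\]
By concavity $U$ has uniformly exponential tails, and its law is within $o(1)$ of $\mathcal{N}(0, \omega^2/(\kappa+2))$ in total variation. In
particular $\sigma \to 1$. The covariance is a multiple of the identity by symmetry.

(b) Given $q$, we have $P = \eta|q|\xi$ and $d^2(1 + \eta Z) = |q|^2 \chi^2_{d-1}$, with a standard normal $\xi$ and an independent
chi-squared variable. Hence, in probability,
\[
P = \xi + o(1), \qquad Z = 2U/\omega + \sqrt{2}\,\zeta + o(1),
\]
where $\zeta = (\chi^2_{d-1} - d)/\sqrt{2d}$ is asymptotically standard normal and independent of $(U,\xi)$. It follows that
$Y = (\kappa+2)U/\omega^2 - \sqrt{2}\,\zeta/\omega + o(1)$. Since $(\kappa+2)/\omega^2 + 2/\omega^2 = 1$, the pair $(Y,P)$ converges
to a standard bivariate normal.

Pass to any subsequence along which $h$ and $\beta$ converge. In the limit $\E[A^2] \le 1 + \frac{1}{16} + \frac43 < 2.4$, and so
$\E[A] < 1.55$. The triple $(U,P,Z)$ is tight. Therefore \eqref{eq:energy} and Jensen's inequality give
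\[
\liminf b_N \ge \exp \big( -0.3 \, \ell^2 - 0.775 \, \ell^2 \big) \ge \exp(-1.1 \, \ell^2).
\]

(c) Let $\mathcal{C}_L = \{ q : |U| \le L \}$. We first show that there is $c_L > 0$, depending only on $L$ and $\ell$, such that for
large $d$ a transition from any $q \in \mathcal{C}_L$ has two properties:
\begin{enumerate}
\item[(i)] the law of the new value of $U$ is at least $c_L$ times the uniform law on $[-1,1]$;
\item[(ii)] with probability at least $c_L$, the angle between the old and new positions lies in $[\pi/4, 3\pi/4]$.
\end{enumerate}
Restrict to $|Z| \le 1$ and $|P| \le 2L + 8$. Given $q \in \mathcal{C}_L$, the variables $Z$ and $P$ are independent, the event
$|Z| \le 1$ has probability bounded below, and the density of $P$ is bounded below on this interval. By \eqref{eq:energy} the acceptance
probability is bounded below as well. Now (ii) follows from the last claim of Lemma~\ref{lem:osc}.

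For (i), note that $N \sin\vartheta = N h \gamma \ge \pi\sqrt{5}\,\gamma > 6$ for large $d$. Hence
\[
\frac1N \sum_{n=1}^N \sin^2 n\vartheta \ge \frac12 - \frac{1}{2N\sin\vartheta} \ge \frac{5}{12},
\]
and at least a fifth of the values of $n$ have $|\sin n\vartheta| \ge 1/2$. Fix such an $n$, and fix $Z$. Since $|Z/\omega + \beta| < 1$,
\eqref{eq:osc} shows that $U_n$ differs from $\gamma^{-1} P \sin n\vartheta$ by at most $L + 3$. So the $2$-Lipschitz map $P \mapsto U_n$
covers $[-1,1]$ as $P$ ranges over its interval. The preimage of a Borel subset of $[-1,1]$ thus has at least half the Lebesgue measure of
that subset. This proves (i).

Let $\mathcal{P}$ be the transition kernel. Write $\rho = F\varpi$ with $0 \le F \le M$, let $\bar{F}$ be the average of $F$ over spheres,
and put $\bar\rho = \bar{F}\varpi$. We treat the radius and the direction in turn.

\emph{The radius.} By rotational symmetry the radius is itself a Markov chain. Couple two copies, started from $\bar\rho$ and $\varpi$, so
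that by (i) they merge with probability $c_L$ whenever both are in $\mathcal{C}_L$. At each time the probability that one of them is outside
$\mathcal{C}_L$ is at most $(M+1)\varpi(\mathcal{C}_L^c)$. Markov's inequality bounds the probability that this happens at more than $j/2$ of
the first $j$ times. Since $\bar\rho \, \mathcal{P}^j$ and $\varpi$ are both rotation-invariant,
\begin{equation} \label{eq:rad}
\| \bar\rho \, \mathcal{P}^j - \varpi \|_{\mathrm{TV}} \le 2(M+1) \, \varpi(\mathcal{C}_L^c) + (1 - c_L)^{j/2}.
\end{equation}

\emph{The direction.} In each transition the direction of the tangential part of $p$ is uniform and independent of the remaining random
inputs. Those inputs and the initial radius determine all later radii and the angles $\Theta_1, \dots, \Theta_j$ between consecutive
positions. Conditionally on them, the direction of $q$ evolves by the kernels $\mathcal{R}_{\Theta_i}$, where $\mathcal{R}_\Theta$ moves
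through the angle $\Theta$ along a uniformly chosen great circle.

The kernel $\mathcal{R}_\Theta$ is self-adjoint for the uniform distribution on $\mathbb{S}^{d-1}$. By the Funk--Hecke and Laplace formulas
\citep{Muller}, its eigenvalue on spherical harmonics of degree $k$ is the mean of $(\cos\Theta + \mathrm{i} \, T \sin\Theta)^k$, where $T$ is
one coordinate of a uniform point on $\mathbb{S}^{d-2}$. Its $L^2$ norm on centered functions is therefore at most
$(\cos^2\Theta + \sin^2\Theta/(d-1))^{1/2}$. For $d \ge 3$ and $\Theta \in [\pi/4, 3\pi/4]$ this is at most $\sqrt{3}/2$.

Let $G$ count the angles $\Theta_i$ in that interval. Apply these operator bounds to $F - \bar{F}$ on the initial sphere, and average over the
stationary radial chain, to get $\| \rho \, \mathcal{P}^j - \bar\rho \, \mathcal{P}^j \|_{\mathrm{TV}} \le M \, \E[(\sqrt{3}/2)^G]$. By (ii), each visit
to $\mathcal{C}_L$ contributes a factor whose conditional mean is at most $1 - c_L/8$. Counting visits as before,
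\begin{equation} \label{eq:ang}
\| \rho \, \mathcal{P}^j - \bar\rho \, \mathcal{P}^j \|_{\mathrm{TV}} \le 2M \, \varpi(\mathcal{C}_L^c) + M (1 - c_L/8)^{j/2}.
\end{equation}

The tails of $U$ are uniformly small. We can therefore choose $L$, and then $j$, so that \eqref{eq:rad} and \eqref{eq:ang} sum to at most
$\delta/2$. Finally, the probability that one of the first $j$ trajectories diverges at level $\Gamma$ is at most
$jM \, \varpi_H(\max_{n \le N} |\Delta_n| > \Gamma)$. By \eqref{eq:energy} and tightness, this is at most $\delta/2$ for a fixed large $\Gamma$
and all large $d$.
\end{proof}

\end{document}
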